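# Breaking Detailed Balance Cannot Prolong Memorization in Diffusion Models with Matched Gaussian Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that detailed balance maximizes the memory of a stationary Ornstein–Uhlenbeck process. Let the data follow the invariant law $\mathcal N(0,\mathbf U^{-1})$, and add to the drift any $C^1$ Lipschitz current that preserves this law, possibly nonlinear and time-dependent. At every time, the mutual information between a data point and its noised version is at most its reversible value, $-\frac12\ln\det(\mathbf I-e^{-2t\mathbf U})$. The same bound holds for non-Gaussian potentials whose Hessian is bounded and at least $\mathbf U$, again with data drawn from the invariant law. For matched Gaussian data, currents can therefore only lower the entropic collapse time of a diffusion model. A constant linear current lowers it strictly unless it commutes with $\mathbf U$, contrary to a recent invariance claim. The information removed by any current is at most one quarter of the entropy produced. For Gaussian mixtures with matched within-class covariance, we determine all high-dimensional pairs of speciation and collapse times reachable by constant linear currents.

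## I. Introduction

A diffusion model generates samples by undoing a noising process, so its dynamical regimes reflect what that process has forgotten at each time. Biroli et al. [1] identified two boundaries between regimes. At the *speciation* time $t_S$, a reverse trajectory selects a class. Below the *collapse* time $t_C$, it is attracted to a single training point. The interval $0<t<t_C$ is the memorization regime.

Lu and Tang [2] proposed steering these boundaries with probability currents. They replace the Ornstein–Uhlenbeck (OU) drift matrix $\mathbf U$ by $(\mathbf I+\mathbf Q)\mathbf U$, with $\mathbf Q$ anti-symmetric, which preserves the invariant law. They argue that this moves $t_S$ but not $t_C$, so that acceleration carries no risk of additional memorization. They name nonlinear drifts as a next step.

The underlying question is whether *any* current can push a model toward memorization. For nonlinear currents there is a plausible mechanism. A flow can fold the information held by a fast coordinate into the fine digits of a slow one, and it can relocate that information as often as it likes. Neither spectral gaps nor matrix inequalities decide whether this helps.

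We show that it never does when the data are *matched* to the potential, meaning that they follow the invariant law. For a quadratic potential and every current,

$$
I(\mathbf x_0;\mathbf x_t)\le-\tfrac12\ln\det\big(\mathbf I-e^{-2t\mathbf U}\big),
\tag{1}
$$

and the reversible process gives equality. The inequality holds at every time and in every dimension, with no prefactor. It extends to smooth potentials with bounded Hessian at least $\mathbf U$, and it survives the insertion of arbitrary Markov steps that preserve the invariant law.

For matched Gaussian data, this establishes the safety principle of [2] as a one-sided law that includes nonlinear drifts. The invariance asserted there is false. Constant linear currents can lower $t_C$ to a floor set by $\operatorname{Tr}\mathbf U$, and general currents can lower it to any positive value when $d\ge2$. Invariance is recovered asymptotically when the entropy production is subextensive.

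Section II discusses earlier work, and Section III defines the model. Section IV states the comparison theorem and its consequences for the two transitions. Section V discusses its scope. Complete proofs are in the Appendices.

## II. Related Works

### A. Acceleration by Nonequilibrium Currents

Currents that preserve the invariant law do not worsen the spectral gap [3] or the asymptotic variance of time averages [4]. Among linear currents, the best asymptotic rate is $\operatorname{Tr}\mathbf U/d$ [5], and the prefactor of that construction can be brought arbitrarily close to one [6]. Nonlinear stirring can make relaxation arbitrarily fast [7, 8]. Thermodynamic costs of shortening correlation times are derived in [9, 10]. These results concern rates, norms and correlations, whereas collapse depends on the total information present at a given finite time.

### B. Phase Transitions and Memorization

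We use the entropic collapse criterion of [1], as adopted in [2]. Albrychiewicz et al. [11] observed that collapse is insensitive to coupling in multimodal OU models. Our conclusions compare with those of [2] as follows.

(1) *Speciation.* We confirm that linear currents move $t_S$, and we find its exact leading-order range in a Gaussian mixture.

(2) *Collapse.* The argument in [2] factors the volume of the noised distribution and retains only $\det e^{-t(\mathbf I+\mathbf Q)\mathbf U}$. The entropy actually depends on every singular value of the whitened propagator. For matched data, the determinant gives only a lower bound on $t_C$.

### C. Finite-Time Information Inequalities

Two cases of (1) follow from classical results. For constant linear currents, it follows from Cohen's majorization theorem for matrix exponentials [12]. For $\mathbf U\propto\mathbf I$, it follows from the entropy power inequality [13]. That argument tracks only the total remaining information, and it ceases to be sharp once the relaxation rates differ. Hölder's inequality for Schatten norms handles all currents and all $\mathbf U$, but it bounds the order-two Rényi information and gives twice the right side of (1).

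The closest nonlinear comparison we know is that of Hess-Childs, Raquépas and Rowan [14]. They show that divergence-free drifts decrease concentration relative to the heat equation on $\mathbb R^d$, and that this fails on the torus. Their Euclidean theorem has no confining potential, and hence no competing relaxation rates. Mutual information has also been optimized as a measure of mixing within a class of shear flows [15].

Our Lemma A1 combines a linearized form of Costa's entropy power inequality for commuting covariances [16, 17] with the water-filling structure of the Gaussian information bottleneck [18]. We prove it by the estimation method of [19]. The new step is an induction that repeatedly reverses time and lowers the rank of a Gaussian channel. The extension to non-Gaussian potentials uses Caffarelli's contraction theorem [20], as Milman did for eigenvalues [21].

## III. A Diffusion Model with General Currents

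### A. The Forward Process

Let $\mathbf U$ be symmetric, with eigenvalues $0<u_1\le\dots\le u_d$ and mean eigenvalue $\bar u$. Let $\pi=e^{-V}$ be a probability density, where $V$ is smooth and

$$
\mathbf U\preceq\nabla^2V\preceq M\mathbf I
\tag{2}
$$

for some finite $M$. The *Gaussian case* is $\pi=\mathcal N(0,\mathbf U^{-1})$.

A *current* is a $C^1$ vector field $\mathbf v(t,\mathbf x)$ that satisfies $\nabla\cdot(\pi\mathbf v)=0$ and is Lipschitz in $\mathbf x$, uniformly on bounded time intervals. The forward process is

$$
d\mathbf x_t=\big[-\nabla V(\mathbf x_t)+\mathbf v(t,\mathbf x_t)\big]dt+\sqrt2\,d\mathbf W_t .
\tag{3}
$$

It preserves $\pi$. We write $P_t$ for its semigroup when $\mathbf v=0$. The model of [2] is the Gaussian case with $\mathbf v=-\mathbf Q\mathbf U\mathbf x$. When $\mathbf x_0\sim\pi$, the entropy produced up to time $t$ is

$$
\mathcal S(t)=\int_0^t\mathbb E_\pi|\mathbf v(s,\cdot)|^2\,ds .
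$$

### B. Memory and the Collapse Criterion

Take $n\ge2$ independent training points and set $\alpha=(\ln n)/d$. The criterion of [1, 2] equates the entropy of the noised population with that of $n$ separated noise clouds:

$$
h(\mathbf x_t)=\ln n+h(\mathbf x_t\mid\mathbf x_0).
$$

The difference of the two entropies is a mutual information. We therefore define

$$
\mathcal I_{\mathbf v}(t)=I(\mathbf x_0;\mathbf x_t),\qquad
t_C=\inf\{t>0:\mathcal I_{\mathbf v}(t)\le\ln n\}.
\tag{4}
$$

The function $\mathcal I_{\mathbf v}$ is nonincreasing by data processing.

This criterion has a direct meaning for generation. Let $\mathcal D$ be the training set, and start the forward process from its point with uniform index $\mu$. Then

$$
H(\mu\mid\mathbf x_t,\mathcal D)\ge\ln n-I(\mu,\mathcal D;\mathbf x_t)=\ln n-\mathcal I_{\mathbf v}(t).
$$

The left side is the remaining uncertainty about which training point the exact empirical reverse process will reach.

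For the reversible Gaussian process with matched data, the memory equals

$$
\mathcal I^\star(t)=\sum_{i=1}^d\psi(u_it),\qquad \psi(x)=-\tfrac12\ln(1-e^{-2x}).
\tag{5}
$$

The function $\psi$ is strictly decreasing and strictly convex. Let $t^\star$ solve $\mathcal I^\star(t^\star)=\ln n$.

## IV. Phase Transitions under Non-Reversible Drift

### A. The Collapse Transition

#### 1. General Comparison Theorem

**Theorem 1 (Maximal memory).** *Assume (2), and let $\mathbf x_0\sim\pi$. For every current and every $t>0$,*

$$
\mathcal I_{\mathbf v}(t)\le\mathcal I^\star(t),\qquad\text{and hence}\qquad t_C\le t^\star .
$$

*The information bound also holds for any finite Markov chain, started from $\pi$, that alternates reversible evolutions of total duration $t$ with arbitrary $\pi$-preserving Markov kernels. Equality holds in the Gaussian case with $\mathbf v=0$.*

The proof is in Appendices A and B. It views the process as a sequence of Gaussian noise layers separated by arbitrary rearrangements. Call the difference between the true information and its value without rearrangements the *excess*.

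An interpolation inequality bounds this excess by an average of two others. In one, the last layer has been removed. In the other, it has been replaced by a layer that transmits fewer coordinates. The second chain is then read backward in time and treated in the same way. Each step lowers either the length or the rank, and every branch ends with zero excess.

The theorem is not a general property of Markov processes. On a three-state ring with jump rates $1\pm\theta$, where $0<\theta<1$, the symmetric part of the generator does not depend on $\theta$. Yet the stationary mutual information exceeds its reversible value by

$$
t\big[(1+\theta)\ln(1+\theta)+(1-\theta)\ln(1-\theta)\big]+o(t),
$$

which is positive at short times.

#### 2. Range and Thermodynamic Cost

**Proposition 2.** *Consider the Gaussian case with $\mathbf x_0\sim\pi$.*

*(a) Every current satisfies*

$$
0\le\mathcal I^\star(t)-\mathcal I_{\mathbf v}(t)\le\frac{\mathcal S(t)}4,
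\qquad
0\le t^\star-t_C\le\frac{\mathcal S(t^\star)}{4\sum_i u_i/(e^{2u_it^\star}-1)} .
\tag{6}
$$

*(b) If $d\ge2$, the set of values of $t_C$ over all currents is exactly $(0,t^\star]$.*

Suppose that $\alpha$ and the $u_i$ stay in a compact subset of $(0,\infty)$. The last denominator in (6) is then of order $d$. Currents with $\mathcal S(t^\star)=o(d)$ therefore leave collapse asymptotically unchanged. Appendix C gives the proof.

#### 3. The Linear Case

**Proposition 3.** *Consider the Gaussian case with $\mathbf x_0\sim\pi$ and $\mathbf v=-\mathbf Q\mathbf U\mathbf x$, where $\mathbf Q$ is constant and anti-symmetric. Then*

$$
-\frac{\ln(1-e^{-2\alpha})}{2\bar u}\le t_C\le t^\star .
\tag{7}
$$

*The left side is the infimum over $\mathbf Q$. Equality holds on the right if and only if $\mathbf Q\mathbf U=\mathbf U\mathbf Q$.*

The infimum is approached by the currents of [5, 6], which give every direction the effective rate $\bar u$. Their effect is explicit for any Gaussian data with independent coordinates of variance $\sigma_i^2$ in the eigenbasis of $\mathbf U$. In the limit described in Appendix D, they change the memory as follows:

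$$
\frac12\sum_i\ln\Big(1+\frac{\sigma_i^2u_i}{e^{2u_it}-1}\Big)
\quad\longrightarrow\quad
\frac12\sum_i\ln\Big(1+\frac{\sigma_i^2u_i}{e^{2\bar ut}-1}\Big).
\tag{8}
$$

For example, let half of the $u_i$ equal $1$ and half equal $9$, and take $\alpha=0.01$. For matched data, $t_C$ falls from about $1.62$ to $0.39$. For isotropic data with $\sigma_i=1$, it falls from about $1.62$ to $0.55$. Invariance thus also fails for the isotropic data model used in [2].

Equation (8) also shows that a condition on the data is necessary for the reversible process to be extremal. If the data vary only along directions with $u_i>\bar u$, these currents increase the memory.

### B. Joint Steering in Gaussian Mixture Models

We now take data from

$$
\tfrac12\mathcal N(\mathbf m,\mathbf U^{-1})+\tfrac12\mathcal N(-\mathbf m,\mathbf U^{-1})
$$

and use the constant drift matrix $\mathbf A=(\mathbf I+\mathbf Q)\mathbf U$. Following [2], $t_S$ is the time at which

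$$
\boldsymbol\Sigma_{\rm sto}(t)-e^{-t\mathbf A}\mathbf m\mathbf m^\top e^{-t\mathbf A^\top}
$$

has smallest eigenvalue zero, where $\boldsymbol\Sigma_{\rm sto}(t)=\operatorname{Cov}(\mathbf x_t\mid\mathbf x_0)$.

Let $d\to\infty$ with $|\mathbf m|^2\asymp d$ and $(\ln n)/d\to\alpha\in(0,\infty)$. Assume that the empirical spectral law of $\mathbf U$ converges to $\nu$. Assume also that $u_1\to u_->0$ and $u_d\to u_+<\infty$, where $u_\pm$ are the extreme points of the support of $\nu$. Define $\tau_\pm$ by

$$
\psi\Big(\tau_-\int u\,d\nu\Big)=\alpha=\int\psi(\tau_+u)\,d\nu .
$$

**Proposition 4 (Reachable transition times).** *Under these assumptions, the set of limit points of $(2t_S/\ln d,\ t_C)$ over all sequences of constant anti-symmetric matrices $\mathbf Q$ is exactly*

$$
[\,1/u_+,\ 1/u_-\,]\times[\,\tau_-,\ \tau_+\,].
$$

The two transitions can thus be positioned independently within their ranges. Both ranges are nontrivial unless $\nu$ is a point mass. The fastest speciation uses the rate $u_+$, whereas the currents in (8) give the rate $\bar u$.

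## V. Discussion

For a Gaussian invariant law and matched data, the reversible process retains the most information at every time. No rearrangement of states, however nonlinear or frequent, protects information better than leaving it in place. In this setting, breaking detailed balance can only shorten the memorization regime, and each additional nat removed costs at least four nats of entropy production.

The results concern the entropic collapse criterion and exact dynamics. They do not address learned scores or discretization error. For a non-Gaussian potential, Theorem 1 compares the process with the Gaussian model of curvature $\mathbf U$, not with its own reversible version. Two questions remain open: the equality cases among nonlinear currents, and the sharp bound for data at a prescribed relative entropy from $\pi$.

## Appendix A: Information in Chains of Gaussian Channels

Let $\gamma=\mathcal N(0,\mathbf I)$. For $b\in[0,\infty)^d$, let $G_b$ be the channel that sends $Y$ to $Z^b$, where

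$$
Z_i^b=\frac{\sqrt{b_i}\,Y_i+\xi_i}{\sqrt{1+b_i}}
$$

and $\xi\sim\gamma$ is independent of everything else. This channel is reversible with respect to $\gamma$, and its squared correlations are $b_i/(1+b_i)$. Squared correlations multiply under composition, so

$$
G_aG_b=G_{a*b},\qquad (a*b)_i=\frac{a_ib_i}{1+a_i+b_i}.
$$

The operation $*$ is commutative and associative. For $Y\sim\gamma$,

$$
I(Y;Z^b)=C(b):=\tfrac12\sum_i\ln(1+b_i).
$$

### 1. An Interpolation Inequality

**Lemma A1.** *Let $Y\sim\gamma$, and let $L$ be any random variable with $I(L;Y)<\infty$. Let $a,b\in[0,\infty)^d$ and $\lambda\in(0,1]$, and set*

$$
s_i=1+a_i+b_i,\qquad \tilde b_i=\lambda s_i-(1+a_i),\qquad b_i'=\max(\tilde b_i,0).
$$

*Suppose that $a_i=0$ whenever $\tilde b_i<0$. Then*

$$
I(L;Z^b)-C(a*b)\le(1-\lambda)\big[I(L;Y)-C(a)\big]+\lambda\big[I(L;Z^{b'})-C(a*b')\big].
\tag{A1}
$$

*Proof.* Denote the three differences in (A1) by $E$, $E_\infty$ and $E'$, in order. For any $c\in[0,\infty)^d$, put

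$$
g(c)=I(Y;Z^c\mid L)=C(c)-I(L;Z^c).
$$

Since $1+(a*b)_i=(1+a_i)(1+b_i)/s_i$, we have

$$
E=-g(b)-C(a)+\tfrac12\sum_i\ln s_i .
\tag{A2}
$$

The same formula holds for $E'$, with $b'$ and $s_i'=1+a_i+b_i'$. Define

$$
m_i=\mathbb E\operatorname{Var}(Y_i\mid L,Z^b),\qquad x_i=s_im_i,\qquad \lambda_i=s_i'/s_i\in[\lambda,1].
$$

Discarding $L$ cannot reduce the estimation error, so $m_i\le1/(1+b_i)$.

*Comparison with the noiseless observation.* The Gaussian maximum-entropy bound gives

$$
I(L;Y)+g(b)=I(Y;L,Z^b)\ge-\tfrac12\sum_i\ln m_i .
$$

The left side is finite, so $m_i>0$. Together with (A2), this yields

$$
E-E_\infty\le\tfrac12\sum_i\ln x_i\le\tfrac12\sum_i(x_i-1).
\tag{A3}
$$

*Comparison with the weaker observation.* Put $\delta=b-b'\ge0$, and note that $\delta_im_i<1$. For $r\in[0,1]$, let

$$
m_i(r)=\mathbb E\operatorname{Var}(Y_i\mid L,Z^{b'+r\delta}).
$$

The I–MMSE identity [19] states that the derivative of mutual information with respect to a coordinate's signal-to-noise ratio is half its minimum mean-square error. Applied conditionally on $L$, it gives

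$$
g(b)-g(b')=\tfrac12\sum_i\delta_i\int_0^1m_i(r)\,dr .
$$

By sufficiency, observing $Z^b$ is equivalent to observing $Z^{b'+r\delta}$ and $Z^{(1-r)\delta}$ with independent noises. Estimate $Y_i$ optimally from $L$ and the first observation. Then estimate the residual linearly from the second. The resulting error is at least $m_i$, so

$$
m_i\le\frac{m_i(r)}{1+(1-r)\delta_im_i(r)},
\qquad\text{that is,}\qquad
m_i(r)\ge\frac{m_i}{1-(1-r)\delta_im_i}.
$$

Integration gives $g(b)-g(b')\ge-\frac12\sum_i\ln(1-\delta_im_i)$. Since $\delta_im_i=(1-\lambda_i)x_i$, formula (A2) implies

$$
E-E'\le\frac12\sum_i\ln\frac{1-(1-\lambda_i)x_i}{\lambda_i}
\le\frac12\sum_i\frac{1-\lambda_i}{\lambda_i}(1-x_i).
\tag{A4}
$$

*Combination.* Multiply (A3) by $1-\lambda$ and (A4) by $\lambda$, and add:

$$
E-(1-\lambda)E_\infty-\lambda E'\le\frac12\sum_i(x_i-1)\Big(1-\frac{\lambda}{\lambda_i}\Big).
$$

If $\tilde b_i\ge0$, then $\lambda_i=\lambda$ and the $i$th term vanishes. Otherwise $a_i=0$, so $x_i=(1+b_i)m_i\le1$ and the term is nonpositive. ∎

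### 2. Ordered Channels

Call $a\in[0,\infty)^d$ *ordered* if

$$
u_ia_i\ \text{ is nonincreasing in }i
\qquad\text{and}\qquad
u_i(1+a_i)\ \text{ is nondecreasing in }i .
$$

The positive entries of an ordered vector form an initial segment. We call its length the *rank* of $a$.

**Lemma A2.**

*(i) For $\tau>0$, the vector $a(\tau)_i=1/(e^{2u_i\tau}-1)$ is ordered.*

*(ii) If $a$ and $b$ are ordered, then $a*b$ is ordered, and its rank is the smaller of their ranks.*

*(iii) Let $a$ and $b$ be ordered, with $a$ of rank $k\ge1$. There is a $\lambda\in(0,1]$ for which the hypothesis on $\tilde b$ in Lemma A1 holds and $b'$ is ordered of rank at most $k-1$.*

*Proof.* (i) The function $u/(e^{2u\tau}-1)$ decreases in $u$, and $u/(1-e^{-2u\tau})$ increases.

(ii) The ratio

$$
q_i=\frac{b_i}{s_i}=\frac{u_ib_i}{u_i(1+a_i)+u_ib_i}\in[0,1)
$$

is nonincreasing in $i$. The required monotonicities follow from

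$$
u_i(a*b)_i=u_ia_i\,q_i,\qquad u_i\big(1+(a*b)_i\big)=u_i(1+b_i)(1-q_i).
$$

The statement about rank is immediate from the definition of $*$.

(iii) Take $\lambda=1-q_k$. Then $\tilde b_i=s_i(q_i-q_k)$, which is nonnegative for $i\le k$ and nonpositive for $i\ge k$. A negative value therefore requires $i>k$, where $a_i=0$. Moreover, $b_i'=0$ for all $i\ge k$. Finally,

$$
u_i\tilde b_i=\lambda u_ib_i-(1-\lambda)u_i(1+a_i),\qquad
u_i(1+\tilde b_i)=\lambda u_i(1+b_i)-(1-\lambda)u_ia_i .
$$

The first sequence is nonincreasing and the second is nondecreasing. Passing from $\tilde b$ to $b'$ takes their maxima with $0$ and with $u_i$, respectively. This preserves both properties. ∎

### 3. Induction on Length and Rank

**Proposition A3.** *Let $a^1,\dots,a^N$ be ordered, and let $K_1,\dots,K_{N-1}$ be Markov kernels that preserve $\gamma$. Pass $L\sim\gamma$ successively through*

$$
G_{a^1},\ K_1,\ G_{a^2},\ \dots,\ K_{N-1},\ G_{a^N},
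$$

*and call the output $Z$. Then $I(L;Z)\le C(a^1*\dots*a^N)$.*

*Proof.* Let $k$ be the smallest rank among the $a^j$. We induct on $N+k$, over all such chains. If $N=1$, equality holds. If $k=0$, one layer discards its input, and both sides vanish.

Suppose that $N\ge2$ and $k\ge1$. The time-reversed chain has the same form, because each $G_{a^j}$ is reversible and the reversal of a $\gamma$-preserving kernel preserves $\gamma$. Reversal changes neither side of the desired inequality. We may therefore assume that the rank $k$ occurs at some position $j\le N-1$.

Let $Y$ be the input to the last layer, so that $Y\sim\gamma$. Put

$$
a=a^1*\dots*a^{N-1},\qquad b=a^N.
$$

By Lemma A2(ii), $a$ is ordered of rank $k$. The first $N-1$ layers form a shorter chain with the same smallest rank. Data processing through $K_{N-1}$ and the induction hypothesis give

$$
I(L;Y)\le C(a)<\infty .
$$

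Choose $\lambda$ and $b'$ by Lemma A2(iii). Replacing the last layer by $G_{b'}$ produces a chain of $N$ ordered layers whose smallest rank is at most $k-1$. The induction hypothesis gives

$$
I(L;Z^{b'})\le C(a*b').
$$

Both brackets on the right of (A1) are thus nonpositive. Hence $I(L;Z)\le C(a*b)$. ∎

## Appendix B: Proof of the Comparison Theorem

All pairs of endpoints below have both marginals equal to $\pi$. Their mutual information is the relative entropy of their joint law with respect to $\pi\otimes\pi$. It is therefore lower semicontinuous under weak convergence, so upper bounds pass to limits.

### 1. Gaussian Chains

Diagonalize $\mathbf U$ and set $y_i=\sqrt{u_i}\,x_i$. In the Gaussian case, $\pi$ becomes $\gamma$ and $P_\tau$ becomes $G_{a(\tau)}$. Furthermore,

$$
a(\tau)*a(\tau')=a(\tau+\tau'),\qquad C(a(t))=\mathcal I^\star(t).
$$

Lemma A2(i) and Proposition A3 prove the statement about chains. Additional kernels at the two ends can only reduce the information.

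### 2. General Potentials

We use two forms of Caffarelli's theorem [20]. Since $V-\frac12\mathbf x^\top\mathbf U\mathbf x$ is convex, the optimal transport map $T$ from $\mathcal N(0,\mathbf U^{-1})$ to $\pi$ is $1$-Lipschitz. Since $\nabla^2V\preceq M\mathbf I$, its inverse is $\sqrt{M/u_1}$-Lipschitz.

Let $\widetilde P_\tau$ be the reversible OU semigroup transported by $T$. The Dirichlet forms of $P$ and $\widetilde P$ have the common domain $H^1(\pi)$. They are

$$
\mathcal E(f)=\int|\nabla f|^2d\pi,\qquad
\widetilde{\mathcal E}(f)=\int\nabla f^\top\mathbf D\,\nabla f\,d\pi,
$$

where $\mathbf D=(\nabla T\,\nabla T^\top)\circ T^{-1}$ satisfies $0\preceq\mathbf D\preceq\mathbf I$ almost everywhere.

Fix $\theta\in(0,1)$. The form $\mathcal E-\theta\widetilde{\mathcal E}$ has coefficient matrix between $(1-\theta)\mathbf I$ and $\mathbf I$. It is thus a closed Dirichlet form on $H^1(\pi)$ that vanishes on constants. Its semigroup $R_\tau$ consists of $\pi$-preserving Markov operators.

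Kato's theorem [22] states that the Trotter product for two closed nonnegative forms with a common dense domain converges strongly to the semigroup of their sum. Hence

$$
\big(\widetilde P_{\theta\tau/N}R_{\tau/N}\big)^N\longrightarrow P_\tau
\qquad\text{strongly in }L^2(\pi).
$$

Make this substitution in every reversible segment of a given chain. In the coordinates $T^{-1}\mathbf x$, each approximating chain is a Gaussian chain with total OU duration $\theta t$. Its information is at most $\mathcal I^\star(\theta t)$ by the first step.

Finite products of strongly convergent contractions converge strongly, so the joint laws of the endpoints converge weakly. Let $N\to\infty$ and then $\theta\uparrow1$. This proves the statement about chains under (2).

### 3. Continuous Currents

The flow of $\dot{\mathbf x}=\mathbf v(s,\mathbf x)$ exists globally and preserves $\pi$, by Liouville's formula. Divide $[0,t]$ into intervals of length $\varepsilon=t/N$. On each interval, first apply this flow, and then run the reversible diffusion for time $\varepsilon$ using the corresponding increments of $\mathbf W$. The resulting chain has information at most $\mathcal I^\star(t)$.

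Fix the initial point and a continuous Brownian path. The drifts grow at most linearly, so the scheme and the solution of (3) stay in a bounded set independent of $N$. Over the interval starting at time $s$ and position $\mathbf x$, each has increment

$$
\varepsilon\big[\mathbf v(s,\mathbf x)-\nabla V(\mathbf x)\big]+\sqrt2\,(\mathbf W_{s+\varepsilon}-\mathbf W_s)+o(\varepsilon),
$$

uniformly over the intervals. The discrete Gronwall inequality shows that the endpoint of the scheme converges to $\mathbf x_t$. Lower semicontinuity completes the proof of Theorem 1. ∎

## Appendix C: Cost and Range of the Collapse Time

### 1. The Entropy Production Bound

The lower bounds in (6) follow from Theorem 1. For the upper bounds, work in the eigenbasis of $\mathbf U$ and set

$$
\rho_i=e^{-u_it},\qquad c_i=u_i\,\mathbb E[x_i(0)x_i(t)],\qquad w_i(s)=\|v_i(s,\cdot)\|_{L^2(\pi)} .
$$

In whitened coordinates, the log-density of the reversible endpoint law relative to $\pi\otimes\pi$ is

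$$
\ell(y,y')=\mathcal I^\star(t)+\sum_i\frac{\rho_iy_iy_i'-\frac12\rho_i^2(y_i^2+y_i'^2)}{1-\rho_i^2}.
$$

The true endpoint law has nonnegative relative entropy with respect to the reversible one. Therefore

$$
\mathcal I_{\mathbf v}(t)\ge\mathbb E\,\ell=\mathcal I^\star(t)+\sum_i\frac{c_i-\rho_i}{2\sinh(u_it)} .
\tag{C1}
$$

Variation of constants in (3) gives

$$
c_i-\rho_i=u_i\int_0^te^{-u_i(t-s)}\,\mathbb E\big[x_i(0)v_i(s,\mathbf x_s)\big]ds .
$$

The time-reversal formula [23] replaces a drift $\mathbf f$ by $-\mathbf f+2\nabla\ln\pi$ when all marginals equal $\pi$. The process run backward from time $s$ thus has drift $-\mathbf U\mathbf x-\mathbf v$. Variation of constants for that process yields

$$
\mathbb E[x_i(0)\mid\mathbf x_s]=e^{-u_is}x_i(s)-\int_0^se^{-u_ir}\,\mathbb E[v_i(r,\mathbf x_r)\mid\mathbf x_s]\,dr .
$$

Also $\mathbb E_\pi[x_iv_i]=\frac12\mathbb E_\pi[\mathbf v\cdot\nabla x_i^2]=0$. Two applications of the Cauchy–Schwarz inequality now give

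$$
|c_i-\rho_i|\le u_i\int_0^t\!\!\int_0^s w_i(r)w_i(s)\,dr\,ds\le\frac{u_it}{2}\int_0^tw_i(s)^2ds .
$$

Insert this into (C1) and use $\sinh x\ge x$. This proves the first upper bound in (6).

For $t_C<t\le t^\star$, we have $\mathcal I_{\mathbf v}(t)\le\ln n=\mathcal I^\star(t^\star)$. Convexity of $\mathcal I^\star$ gives

$$
(t^\star-t)\sum_i\frac{u_i}{e^{2u_it^\star}-1}\le\mathcal I^\star(t)-\mathcal I^\star(t^\star)\le\frac{\mathcal S(t^\star)}4 .
$$

Letting $t\downarrow t_C$ proves the second upper bound, which is trivial if $t_C=t^\star$. ∎

### 2. Attainment of Every Smaller Time

Arbitrarily fast relaxation by stirring is known in other settings [7, 8]. We give a short argument for the version needed here.

Fix $0<t<t^\star$. Let $P$ be $P_{t/3}$ restricted to mean-zero functions, which is a Hilbert–Schmidt operator. For a $\pi$-preserving Markov operator $K$, the chain $P_{t/3}KP_{t/3}$ has endpoint density $1+k$ relative to $\pi\otimes\pi$, with $\|k\|_2=\|PKP\|_{\rm HS}$. Its information satisfies

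$$
\int(1+k)\ln(1+k)\,d(\pi\otimes\pi)\le\|PKP\|_{\rm HS}^2 .
$$

Strong convergence of $K$ implies convergence of $k$ in $L^2$, and hence convergence of this information.

Let $\mathcal G$ be the group of unitary operators generated by the flows of smooth, compactly supported, time-independent currents. The closed convex hull of $\{g^*P^2g:g\in\mathcal G\}$ in Hilbert–Schmidt space has a unique element $H$ of least norm. By uniqueness, $H$ is invariant under conjugation by $\mathcal G$. For each generating current, its kernel therefore satisfies

$$
\big(\mathbf v(\mathbf x)\cdot\nabla_{\mathbf x}+\mathbf v(\mathbf y)\cdot\nabla_{\mathbf y}\big)H=0
$$

in the sense of distributions.

Given $\mathbf x\ne\mathbf y$ and $d\ge2$, we can make $\pi\mathbf v$ equal any coordinate vector near $\mathbf x$ and vanish near $\mathbf y$. To do so, cut off a linear stream function in a coordinate plane. The same holds with the two points exchanged. Thus $H$ is constant off the diagonal, whose complement is connected. Its kernel has mean zero, so $H=0$. It follows that

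$$
\inf_{g\in\mathcal G}\|PgP\|_{\rm HS}^2=\inf_{g\in\mathcal G}\langle P^2,g^*P^2g\rangle_{\rm HS}=0 .
$$

Choose $g$ with $\|PgP\|_{\rm HS}^2<\ln n$. Run its generating flows, with smooth time profiles, in a short window starting at $t/3$. As the window shrinks, the time integral of their Lipschitz constants stays bounded. Gronwall's inequality then shows that the operator of the middle third converges strongly to $gP_{t/3}$. Hence some current supported in the middle third has $\mathcal I_{\mathbf v}(t)<\ln n$.

The function $\theta\mapsto\mathcal I_{\theta\mathbf v}(t)$ is continuous, again by pathwise and hence strong convergence. It exceeds $\ln n$ at $\theta=0$, so it equals $\ln n$ for some $\theta\in(0,1)$.

During the last third the dynamics is reversible. The Gaussian logarithmic Sobolev inequality gives

$$
\mathcal I_{\theta\mathbf v}(t)\le e^{-2u_1(t-s)}\mathcal I_{\theta\mathbf v}(s)\qquad(2t/3\le s<t).
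$$

The information therefore exceeds $\ln n$ at all earlier times, and $t_C=t$. The value $t^\star$ is attained by $\mathbf v=0$. The value $0$ is excluded by (6), since $\mathcal I^\star(s)\to\infty$ as $s\downarrow0$. ∎

## Appendix D: Linear Currents

### 1. Proof of Proposition 3

Set

$$
\mathbf J=\mathbf U^{1/2}\mathbf Q\mathbf U^{1/2},\qquad \mathbf B=\mathbf U+\mathbf J,\qquad \boldsymbol\Phi=e^{-t\mathbf B}.
$$

Every anti-symmetric $\mathbf J$ arises in this way. In whitened coordinates, $\mathbf y_t$ equals $\boldsymbol\Phi\mathbf y_0$ plus independent Gaussian noise of covariance $\mathbf I-\boldsymbol\Phi\boldsymbol\Phi^\top$. Writing the singular values of $\boldsymbol\Phi$ as $e^{-th_i}$, we obtain

$$
\mathcal I_{\mathbf v}(t)=\sum_i\psi(th_i).
\tag{D1}
$$

Cohen's theorem [12] states that $(h_i)$ is majorized by the eigenvalues $(u_i)$ of the symmetric part of $\mathbf B$. Convexity gives $d\,\psi(\bar ut)\le\mathcal I_{\mathbf v}(t)\le\mathcal I^\star(t)$, which proves (7).

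Suppose that $t_C=t^\star$. By strict convexity, $(h_i)$ is then a permutation of $(u_i)$ at $t=t^\star$. Let $F$ be the eigenspace of $\mathbf U$ for $u_1$. The vectors satisfying $|\boldsymbol\Phi\mathbf y|=e^{-u_1t}|\mathbf y|$ form a space of dimension $\dim F$.

Along $\mathbf y(s)=e^{-s\mathbf B}\mathbf y$ we have $\frac{d}{ds}|\mathbf y|^2=-2\mathbf y^\top\mathbf U\mathbf y$. The trajectory of each such vector must therefore remain in $F$ on $[0,t]$. So the space is $F$ itself, and $F$ is invariant under $\mathbf J$. By anti-symmetry, so is $F^\perp$.

Repeating the argument on $F^\perp$ shows that $\mathbf J$, and hence $\mathbf Q$, commutes with $\mathbf U$. Conversely, commutation gives $\boldsymbol\Phi=e^{-t\mathbf U}e^{-t\mathbf J}$, whose singular values are $e^{-tu_i}$.

For the infimum we recall the construction of [5, 6]. Choose an orthonormal basis in which every diagonal entry of $\mathbf U$ equals $\bar u$. Given $c>1$, choose distinct $p_j\in[1,c^2]$ and put

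$$
J_{jk}=\frac{p_j+p_k}{p_k-p_j}\,U_{jk}\quad(j\ne k),\qquad J_{jj}=0 .
$$

With $\mathbf P=\operatorname{diag}(p_j)$, direct substitution gives $\mathbf P\mathbf B+\mathbf B^\top\mathbf P=2\bar u\,\mathbf P$. Hence

$$
c^{-1}e^{-\bar ut}|\mathbf y|\le|\boldsymbol\Phi\mathbf y|\le c\,e^{-\bar ut}|\mathbf y|\qquad(t\ge0).
\tag{D2}
$$

As $c\downarrow1$, the information (D1) tends to $d\,\psi(\bar ut)$. This proves the claim about the infimum. ∎

For Gaussian data with whitened covariance $\widetilde{\boldsymbol\Sigma}$, the information is

$$
\tfrac12\ln\det\Big(\mathbf I+\widetilde{\boldsymbol\Sigma}\big[(\boldsymbol\Phi^\top\boldsymbol\Phi)^{-1}-\mathbf I\big]^{-1}\Big).
$$

Setting $\mathbf J=0$, and then taking $c\downarrow1$ in (D2), gives the two sides of (8).

### 2. Proof of Proposition 4

*Necessity.* Conditioning on the class label shows that the information in the mixture lies between (D1) and (D1) plus $\ln2$. The bounds following (D1) place every limit point of $t_C$ in $[\tau_-,\tau_+]$.

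Put $\widetilde{\mathbf m}=\mathbf U^{1/2}\mathbf m$, so that $|\widetilde{\mathbf m}|^2\asymp d$. The speciation criterion is equivalent to

$$
\widetilde{\mathbf m}^\top\boldsymbol\Phi^\top(\mathbf I-\boldsymbol\Phi\boldsymbol\Phi^\top)^{-1}\boldsymbol\Phi\,\widetilde{\mathbf m}=1 .
$$

The matrix in this quadratic form is the inverse of $2\int_0^te^{s\mathbf B}\mathbf Ue^{s\mathbf B^\top}ds$. The left side therefore decreases strictly from $\infty$ to $0$, and the solution is unique. At that solution,

$$
1-e^{-2u_1t_S}\le|e^{-t_S\mathbf B}\widetilde{\mathbf m}|^2\le1 .
\tag{D3}
$$

The singular values of $\boldsymbol\Phi$ lie in $[e^{-u_dt},e^{-u_1t}]$. Hence every limit point of $2t_S/\ln d$ lies in $[1/u_+,1/u_-]$.

*Attainment.* Fix $r\in[u_-,u_+]$ and let $k=\lfloor\sqrt d\rfloor$. The lowest $k$ eigenvalues of $\mathbf U$ tend to $u_-$, and the highest $k$ tend to $u_+$. We can therefore select $k$ eigenvectors whose mean eigenvalue tends to $r$.

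Let $F$ be the span of these vectors and $\widetilde{\mathbf m}$. Write $\mathbf U$ in blocks relative to $F\oplus F^\perp$. The mean eigenvalue of $\mathbf U_{11}$ tends to $r$. By Cauchy interlacing, the spectral law of $\mathbf U_{22}$ tends to $\nu$.

Apply construction (D2) to these two blocks with $c=1+1/d$, obtaining $\mathbf J_1$ and $\mathbf J_2$. For $\theta\in[0,1]$, set

$$
\mathbf B_\theta=\begin{pmatrix}\mathbf U_{11}+\mathbf J_1&2\mathbf U_{12}\\0&\mathbf U_{22}+\theta\mathbf J_2\end{pmatrix}.
$$

Its symmetric part is $\mathbf U$, so it corresponds to an anti-symmetric $\mathbf Q$. The space $F$ is invariant and contains $\widetilde{\mathbf m}$. Equations (D2) and (D3) give $2t_S/\ln d\to1/r$, independently of $\theta$.

Let $\boldsymbol\Phi_2=e^{-t(\mathbf U_{22}+\theta\mathbf J_2)}$. The matrix $\boldsymbol\Phi_2\boldsymbol\Phi_2^\top$ is a principal block of $\boldsymbol\Phi\boldsymbol\Phi^\top$, of codimension at most $k+1$. At fixed $t>0$, interlacing shows that (D1) differs by $O(k)=o(d)$ from the same expression for $\boldsymbol\Phi_2$.

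After division by $d$, the information thus tends to $\int\psi(tu)\,d\nu$ at $\theta=0$, and to $\psi(t\int u\,d\nu)$ at $\theta=1$. These choices attain $\tau_+$ and $\tau_-$.

For $\tau\in(\tau_-,\tau_+)$ and large $d$, continuity provides a $\theta$ for which (D1) equals $\ln n$ at time $\tau$. Advancing time by $s$ multiplies each squared singular value by at most $e^{-2u_1s}$. Since $-\ln(1-x)$ is convex and vanishes at zero, it also multiplies (D1) by at most $e^{-2u_1s}$. The additional $\ln2$ from the class label therefore shifts the crossing by $O(1/d)$, and $t_C\to\tau$. ∎
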